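\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{How Many Bits Can Noise Give Back? A Rate--Distortion\\ Entropy Power Inequality for PAC-Bayesian Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

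\begin{abstract}
A PAC-Bayesian compression bound charges a network for the length of its description, and refunds some of the bits if the network tolerates noise in its weights. We ask how large this refund can be under the best possible prior, given how well the weights compress at each precision. Our main result is a sharp inequality. If the weights $W$ have quadratic rate--distortion function $R$, and $Y$ is obtained by adding centered $\sigma^2$-subgaussian noise, then
\[
I(W;Y)\;\ge\;\int_0^\infty \frac{|R'(D)|}{1+2\sigma^2|R'(D)|}\,dD .
\]
For Gaussian noise, equality holds if and only if $W$ is Gaussian, with any covariance. The inequality does not involve the dimension, applies to pruned and quantized weights, and implies the entropy power inequality with a Gaussian summand. We use it to convert every PAC-Bayes prior into a compression scheme, to find the exact largest refund for power-law compression curves, and to bound the distance to Gaussian mixtures by the log-Sobolev deficit with the optimal constant.
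\end{abstract}

\section{Introduction}

\citet{zhou} obtained non-vacuous generalization bounds on ImageNet by combining two properties of trained networks. First, the weights can be pruned and quantized, which gives a short description. Second, the predictions survive Gaussian noise on the weights, so that neighbouring descriptions can share their prior mass. The second property lowers the size of their network from $452$\,KiB to an ``effective size'' of $350$\,KiB. They attribute the difference to structure that remains after compression.

That figure comes from one particular prior. A better prior could find more of the remaining structure, and a better compression scheme could leave less of it. This suggests a question that depends on neither choice. \emph{Suppose we know how many bits are needed to describe the weights to each precision. How small can the effective size be?}

To state the answer, think of describing the weights progressively, from coarse to fine. Each further unit of description removes some squared error. Call half of the error removed per nat its \emph{signal}, and call the variance of the perturbation the \emph{noise}. We prove that, for every prior and on average over the trained weights,
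\begin{equation}\label{eq:slogan}
\text{effective size}\;\ge\;\sum_{\text{nats of the description}}\frac{\text{signal}}{\text{signal}+\text{noise}} .
\end{equation}
For Gaussian weights, Gaussian noise and the best prior, \eqref{eq:slogan} is an identity. Thus Gaussian weights receive the largest refund among all weights that are equally hard to compress. The inequality has several consequences:
\begin{itemize}
\item Every prior can be converted into a single deterministic code. For each weight vector, the cost of that code, averaged over precisions, is at most the effective size plus a logarithmic term.
\item If the compression curve follows a power law, then at small noise no prior saves more than $21.5\%$ over the best explicit quantizer. We find the exact limit for every exponent.
\item For weights with a density, \eqref{eq:slogan} strengthens the entropy power inequality with a Gaussian summand, and also the Gaussian log-Sobolev inequality.
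\end{itemize}
We complement these results by showing that only Gaussian weights give equality, and that every compression curve is asymptotically compatible with no saving at all.

The proof is short and rests on one observation. After optimal compression at precision $a$, the uncertainty left in the weights is $a$-subgaussian. The noisy weights are then $(a+\sigma^2)$-subgaussian, and this forces them to reveal a fraction $a/(a+\sigma^2)$ of the next part of the description.

\section{Effective Size and Compressed Size}\label{sec:background}

We use natural logarithms and the Euclidean norm. Training on a random sample, followed by any pruning and quantization, produces a random weight vector $W\in\Reals^p$. We assume throughout that $\EE\norm{W}^2<\infty$.

A probability measure $\eta$ with mean $m$ is \emph{$a$-subgaussian} if
\[
\int e^{\ip{\theta}{y-m}}\,\eta(dy)\le e^{a\norm{\theta}^2/2}\qquad\text{for all }\theta\in\Reals^p .
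\]
A \emph{perturbation of level} $\sigma>0$ is a Markov kernel $w\mapsto\rho_w$ such that each $\rho_w$ has mean $w$ and is $\sigma^2$-subgaussian. The basic example is the \emph{Gaussian perturbation} $\rho_w=\Normal(w,\sigma^2I)$. The noise may depend on $w$. So the definition also covers unbiased stochastic rounding, and the stochastic network of \citet{zhou}, in which only the unpruned weights receive noise.

For a given training error and sample size, a PAC-Bayes bound on the risk of $\rho_w$ is an increasing function of $\KL(\rho_w,\pi)$, where the prior $\pi$ is chosen before seeing the data \citep{mcallester,catoni}. We call this divergence the \emph{effective size}. Let $Y\sim\rho_W$ be the noisy weights, with law $P_Y$. Since
\begin{equation}\label{eq:golden}
\EE\,\KL(\rho_W,\pi)=I(W;Y)+\KL(P_Y,\pi),
\end{equation}
the smallest expected effective size over all priors is the mutual information $I(W;Y)$.

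A \emph{code} $c$ is a prefix-free set of binary strings, each decoded to a point of $\Reals^p$. Write $|u|_c$ for the length of the shortest string decoded to $u$. The \emph{compressed size of $w$ at precision} $a>0$ counts both the string and the error it leaves:
\[
C_c(w,a)=\inf_u\Big\{|u|_c\log2+\frac{\norm{w-u}^2}{2a}\Big\}.
\]
Its information-theoretic counterpart is
\[
C_W(a)=\inf_U\Big\{I(W;U)+\frac{\EE\norm{W-U}^2}{2a}\Big\}=\inf_{D>0}\Big\{R(D)+\frac{D}{2a}\Big\},
\]
where $R(D)=\inf\{I(W;U):\EE\norm{W-U}^2\le D\}$ is the rate--distortion function. The function $R$ is finite, convex and nonincreasing on $(0,\infty)$, and vanishes for large $D$. Writing $R(D)=\int_D^\infty|R'|$ therefore gives
\begin{equation}\label{eq:slope}
C_W(a)=\int_0^\infty\min\Big\{|R'(D)|,\frac1{2a}\Big\}\,dD .
\end{equation}
Applying \eqref{eq:golden} to the kernel from $W$ to $U$, and then the Gibbs variational principle, gives a second formula, with an infimum over probability measures $Q$:
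\begin{equation}\label{eq:dual}
C_W(a)=\inf_Q\EE f_{Q,a}(W),\qquad f_{Q,a}(w)=-\log\int e^{-\norm{w-u}^2/2a}\,Q(du).
\end{equation}
By Kraft's inequality, $\EE\,C_c(W,a)\ge C_W(a)$ for every code. By Lemma~\ref{lem:net} below, some code achieves $C_W(a)$ up to a logarithmic term.

Compression gives an upper bound on the effective size of the Gaussian perturbation. Take $\pi=Q*\Normal(0,\sigma^2I)$. For any probability measure $P$, data processing gives $\KL(\rho_w,\pi)\le\KL(P,Q)+\int\KL(\rho_w,\rho_u)P(du)$, and the minimum over $P$ is $f_{Q,\sigma^2}(w)$. Hence
\begin{equation}\label{eq:upper}
I(W;Y)\le C_W(\sigma^2).
\end{equation}
This standard bound is what one obtains by quantizing and centering the prior at the quantized weights. Our question is how far below it one can go.

\section{Relationship to Previous Work}

\paragraph{Generalization and compression.}
Recovering bits from noisy weights goes back to \citet{hinton}. \citet{langford} and \citet{dziugaite} used Gaussian perturbations to compute PAC-Bayes bounds. \citet{zhou} combined them with explicit compression, and \citet{lotfi} obtained stronger bounds from better compression. These papers construct priors, whereas we limit what any prior can achieve. With shared randomness, a \emph{sample} of the noisy weights can be encoded in about $\KL(\rho_w,\pi)$ nats \citep{harsha,havasi}. For the Gaussian perturbation, such a sample lies at squared distance about $p\sigma^2$ from $w$. Our codes are deterministic and approximate $w$ itself, with an error that does not depend on $p$.

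\paragraph{Lower bounds on mutual information.}
The entropy power inequality \citep{shannon,stam} bounds $I(W;Y)$ for Gaussian noise in terms of the entropy power $N(W)$. It is exact for isotropic Gaussian weights, but gives nothing for weights without a density. The lower bound of \citet{haussler} has no such restriction. For Gaussian noise it reads $I(W;Y)\ge\EE f_{P_W,4\sigma^2}(W)$, which is at least $C_W(4\sigma^2)$. \citet{jeon} bound information on both sides by a rate--distortion function. The analogue of their lower bound in our setting is listed below; it also follows from data processing and the I-MMSE formula of \citet{guo}. \citet{mourtada} determines the minimax effective size of any subset of $\Reals^p$, up to universal constants, from its covering numbers.

\begin{center}
\begin{tabular}{llcc}
 & & Discrete & Exact for all\\
Reference & Lower bound on $I(W;Y)$ & weights & Gaussian $W$\\
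\midrule
\citet{shannon,stam} & $\frac p2\log(1+N(W)/\sigma^2)$ & \xmark & \xmark\\[2pt]
\citet{haussler} & $C_W(4\sigma^2)$ & \cmark & \xmark\\[2pt]
\citet{jeon} & $\sup_D\min\{R(D),D/2\sigma^2\}$ & \cmark & \xmark\\[2pt]
Theorem~\ref{thm:main} & $\int|R'|/(1+2\sigma^2|R'|)$ & \cmark & \cmark
\end{tabular}
\end{center}

For example, when $R(D)$ is proportional to $1/D$, the second and third rows give one half of the upper bound \eqref{eq:upper}. Ours gives $0.785\ldots$ of it, which is optimal. More generally, no bound in terms of $R$ improves on ours when $R$ is the curve of some Gaussian vector. For other curves, such as piecewise linear ones, the earlier bounds can be larger.

\paragraph{Techniques.}
Lemma~\ref{lem:split} is a reading of the classical optimality conditions of rate--distortion theory \citep{berger,csiszar}. Applying it at decreasing precisions is in the spirit of successive refinement \citep{equitz}, deterministic annealing \citep{rose} and stochastic localization \citep{eldan}. The bound on the shift of a subgaussian mean is the one used by \citet{russo}. To our knowledge, their combination and the resulting inequality are new.

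\section{Main Result}

Define a probability measure on precisions $a\in(0,\infty)$ by
\[
\nu_\sigma(da)=\frac{2\sigma^2a}{(a+\sigma^2)^3}\,da .
\]
Its distribution function is $a^2/(a+\sigma^2)^2$. It is chosen so that, for every $b\ge0$,
\begin{equation}\label{eq:kernel}
\int\frac{\nu_\sigma(da)}{\max(a,b)}=\frac{b}{(b+\sigma^2)^2}+\frac{\sigma^2}{(b+\sigma^2)^2}=\frac1{b+\sigma^2}.
\end{equation}

\begin{theorem}\label{thm:main}
For every perturbation of level $\sigma$,
\begin{equation}\label{eq:main}
I(W;Y)\;\ge\;\int C_W(a)\,\nu_\sigma(da)\;=\;\int_0^\infty\frac{|R'(D)|}{1+2\sigma^2|R'(D)|}\,dD .
\end{equation}
\end{theorem}

The two integrals agree by \eqref{eq:slope} and \eqref{eq:kernel}, with $b=1/(2|R'(D)|)$. This $b$ is the signal in \eqref{eq:slogan}. To prove the inequality, we first describe one round of optimal compression.

\begin{lemma}\label{lem:split}
Let $W$ take finitely many values, and let $a>0$. There is a finite-valued random variable $V$ such that every conditional law of $W$ given $V$ is $a$-subgaussian, and
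\[
I(W;V)\le\frac1{2a}\,\EE\big\lVert\EE[W\mid V]-\EE W\big\rVert^2 .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $W$. On the simplex of probability measures $\eta$ on its support, consider the continuous function
\[
\Phi(\eta)=\KL(\eta,\mu)+\frac{\Var(\eta)}{2a},\qquad\Var(\eta)=\min_u\int\norm{w-u}^2\eta(dw).
\]
By compactness and Carath\'eodory's theorem, some finite decomposition $\mu=\sum_v\alpha_v\mu_v$, with all $\alpha_v>0$, minimizes $\sum_v\alpha_v\Phi(\mu_v)$. Let $V$ be the index of the component. Comparison with the trivial decomposition gives
\[
I(W;V)+\frac1{2a}\EE\norm{W-\EE[W\mid V]}^2\le\frac1{2a}\EE\norm{W-\EE W}^2,
\]
which is the stated bound on $I(W;V)$.

The minimum is the value at $\mu$ of the convex envelope of $\Phi$, and $\mu$ lies in the relative interior of the simplex. A supporting hyperplane gives a function $g$ such that $\int g\,d\eta\le\Phi(\eta)$ for all $\eta$, with equality at each $\mu_v$. Therefore
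\[
\KL(\eta,\mu)+\int\Big(\frac{\norm{w-u}^2}{2a}-g(w)\Big)\eta(dw)\ge0\qquad\text{for all }\eta\text{ and }u,
\]
with equality when $\eta=\mu_v$ and $u$ is its mean $m_v$. The Gibbs variational principle and its equality case yield
\[
\int e^{g(w)-\norm{w-u}^2/2a}\mu(dw)\le1\ \text{ for all }u,\qquad
\mu_v(dw)=e^{g(w)-\norm{w-m_v}^2/2a}\mu(dw).
\]
Taking $u=m_v+a\theta$ gives $\int e^{\ip{\theta}{w-m_v}-a\norm{\theta}^2/2}\mu_v(dw)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $W$ takes finitely many values; Appendix~\ref{app:approx} removes this assumption. By Hoeffding's lemma, $W$ is $a_0$-subgaussian for some $a_0>0$. Fix $q>1$ and set $a_j=a_0q^{-j}$.

\emph{A progressive description.} For $j=1,2,\dots$, construct $V_j$ by applying Lemma~\ref{lem:split} at precision $a_j$ to each conditional law of $W$ given $V_{<j}=(V_1,\dots,V_{j-1})$. Let
\[
M_0=\EE W,\qquad M_j=\EE[W\mid V_{\le j}],\qquad d_j=\EE\norm{M_j-M_{j-1}}^2 .
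\]
Given $V_{\le j}$, the vector $W$ is $a_j$-subgaussian, so $\EE\norm{W-M_j}^2\le pa_j\to0$. The lemma and the orthogonality of martingale increments give
\[
I(W;V_j\mid V_{<j})\le\frac{d_j}{2a_j},\qquad\EE\norm{W-M_j}^2=\sum_{i>j}d_i .
\]

\emph{Its compressed size.} Given $a>0$, let $J$ be the number of indices $j\ge1$ with $a_j\ge a$. Taking $U=M_J$ in the definition of $C_W(a)$, we get
\[
C_W(a)\le\sum_{j\le J}\frac{d_j}{2a_j}+\sum_{j>J}\frac{d_j}{2a}=\sum_{j\ge1}\frac{d_j}{2\max(a,a_j)} .
\]
By \eqref{eq:kernel},
\begin{equation}\label{eq:step1}
\int C_W\,d\nu_\sigma\le\sum_{j\ge1}\frac{d_j}{2(a_j+\sigma^2)} .
\end{equation}

\emph{What the noisy weights reveal.} If $\eta$ is $b$-subgaussian with mean $m$, and $\eta'$ has mean $m'$, the Donsker--Varadhan inequality gives
\[
\KL(\eta',\eta)\ge\sup_\theta\Big\{\ip{\theta}{m'-m}-\frac b2\norm{\theta}^2\Big\}=\frac{\norm{m'-m}^2}{2b}.
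\]
Draw $Y\sim\rho_W$ conditionally independently of $(V_j)$ given $W$. Given $V_{<j}$, it has mean $M_{j-1}$ and is $(a_{j-1}+\sigma^2)$-subgaussian, as one sees by first conditioning on $W$. Given $V_{\le j}$, it has mean $M_j$. Hence $I(V_j;Y\mid V_{<j})\ge d_j/(2(a_{j-1}+\sigma^2))$. By data processing and the chain rule,
\begin{equation}\label{eq:step2}
I(W;Y)\ge\sum_{j\ge1}I(V_j;Y\mid V_{<j})\ge\frac1q\sum_{j\ge1}\frac{d_j}{2(a_j+\sigma^2)} .
\end{equation}
Combine \eqref{eq:step1} with \eqref{eq:step2}, and let $q\downarrow1$.
\end{proof}

\begin{remark}
For finite-valued $W$, the lossless size is $H(W)=\int_0^\infty|R'|$. So the theorem bounds the number of nats that any prior can gain back:
\[
H(W)-\EE\,\KL(\rho_W,\pi)\le\int_0^\infty\frac{2\sigma^2R'(D)^2}{1+2\sigma^2|R'(D)|}\,dD .
\]
\end{remark}

\subsection{From a Prior to a Code}

Theorem~\ref{thm:main} is an average over trained networks, while a PAC-Bayes bound is evaluated at one network. The inequality also has a pointwise form, in which no distribution on the weights appears.

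\begin{theorem}\label{thm:code}
There is a universal constant $A$ with the following property. For every $p$, every prior $\pi$ on $\Reals^p$ and every perturbation of level $\sigma$, there is a code $c$ such that, for all $w\in\Reals^p$,
\[
\int C_c(w,a)\,\nu_\sigma(da)\le\KL(\rho_w,\pi)+A\log\big(\KL(\rho_w,\pi)+2\big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:code}, combines Theorem~\ref{thm:main} with a minimax argument and a covering lemma.

\begin{remark}
\citet{zhou} start from the fact that a compression scheme defines a prior. Theorem~\ref{thm:code} is a converse. However a prior was built, its effective size is witnessed by actual files that approximate the weights.
\end{remark}

\section{The Bound in Use}\label{sec:use}

In this section and the next, $Y=W+\sigma Z$ with $Z$ standard normal and independent of $W$.

\paragraph{Gaussian weights.}
Let $G$ be Gaussian, with covariance eigenvalues $x_1,\dots,x_p$. By reverse water-filling \citep{berger}, eigenvalue $x_i$ contributes $x_i/2a$ to $C_G(a)$ if $x_i\le a$, and $\frac12(1+\log(x_i/a))$ otherwise. With \eqref{eq:kernel}, this gives
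\begin{equation}\label{eq:gauss}
C_G(a)=\sum_i\int_0^{x_i}\frac{db}{2\max(a,b)},\qquad
\int C_G\,d\nu_\sigma=\sum_i\frac12\log\Big(1+\frac{x_i}{\sigma^2}\Big)=I(G;G+\sigma Z).
\end{equation}
So \eqref{eq:main} is an equality for every Gaussian vector at every noise level. Taking $\pi$ to be the law of $G+\sigma Z$ shows that Theorem~\ref{thm:code} is also tight on average, up to its logarithmic term. We further obtain a comparison principle.

\begin{corollary}\label{cor:compare}
Let $G$ be a Gaussian vector of any dimension, with covariance $\Sigma$. If $R_W(D)\ge R_G(D)$ for all $D>0$, then $I(W;Y)\ge\frac12\log\det(I+\Sigma/\sigma^2)$ for all $\sigma>0$.
\end{corollary}

\begin{proof}
The hypothesis gives $C_W\ge C_G$. Apply \eqref{eq:main} and \eqref{eq:gauss}.
\end{proof}

Suppose that $W$ has finite differential entropy $h(W)$. By the Shannon lower bound, the hypothesis holds for the isotropic Gaussian on $\Reals^p$ with the same entropy. The conclusion is then the entropy power inequality $N(W+\sigma Z)\ge N(W)+\sigma^2$.

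\paragraph{Power laws.}
Since \eqref{eq:upper} and \eqref{eq:main} do not involve $p$, they extend to $W\in\ell^2$ with $\EE\norm W^2<\infty$, with independent noise on each coordinate. Indeed, if $W^p$ and $Y^p$ are the first $p$ coordinates, then $I(W^p;Y^p)\uparrow I(W;Y)$ and
\[
C_{W^p}(a)\le C_W(a)\le C_{W^p}(a)+\EE\norm{W-W^p}^2/2a .
\]
In this setting, a curve $R(D)\sim c'D^{-\alpha}$ as $D\to0$ gives $C_W(a)\sim ca^{-\beta}$ as $a\to0$, where $\beta=\alpha/(1+\alpha)$.

\begin{corollary}
Suppose that $C_W(a)\sim ca^{-\beta}$ as $a\to0$, with $c>0$ and $0<\beta<1$. Then
\[
\liminf_{\sigma\to0}\frac{I(W;Y)}{C_W(\sigma^2)}\ge\Gamma(1+\beta)\,\Gamma(2-\beta)\ge\Gamma(3/2)^2=0.785\ldots
\]
For each $\beta$, the first inequality is an equality for some $W$.
\end{corollary}

\begin{proof}
By scaling, $\int C_W\,d\nu_\sigma=\int C_W(\sigma^2t)\,\nu_1(dt)$. By Fatou's lemma, the lower limit is at least $\int t^{-\beta}\nu_1(dt)=\Gamma(1+\beta)\Gamma(2-\beta)$. The second inequality is the log-convexity of $\Gamma$.

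For equality, take the Gaussian with $x_i=i^{-1/\beta}$. The number of eigenvalues above $b$ is at most $b^{-\beta}$, and is asymptotic to it as $b\to0$. By \eqref{eq:gauss}, $C_G(a)$ is at most $a^{-\beta}/(2\beta(1-\beta))$, and is asymptotic to it as $a\to0$. Dominated convergence then replaces Fatou's lemma.
\end{proof}

\paragraph{Weights with a density.}
The excess of $C_W$ over the Shannon lower bound measures how far the law of $W$ is from a Gaussian mixture. Theorem~\ref{thm:main} retains this excess, which the entropy power inequality discards. Keeping it gives a remainder term in the log-Sobolev inequality. Let $\gamma=\Normal(0,I)$.

\begin{corollary}
Let $\mu$ be a probability measure on $\Reals^p$ with finite second moment and finite Fisher information. Then
\[
\frac12\int\Big\lVert\nabla\log\frac{d\mu}{d\gamma}\Big\rVert^2d\mu-\KL(\mu,\gamma)\;\ge\;\inf_Q\KL(\mu,Q*\gamma).
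\]
The right-hand side cannot be multiplied by any constant larger than $1$.
\end{corollary}

\begin{proof}
Let $W\sim\mu$, let $\mathcal J$ be its Fisher information, and put $\bar h=h(W)-h(Z)$. Integration by parts shows that the left-hand side equals $\bar h+(\mathcal J-p)/2$. By \eqref{eq:dual},
\[
\kappa(a):=\inf_Q\KL\big(\mu,Q*\Normal(0,aI)\big)=C_W(a)-\bar h-\frac p2+\frac p2\log a .
\]
Since $\int\log a\,\nu_\sigma(da)=1+\log\sigma^2$, Theorem~\ref{thm:main} becomes
\[
\int\kappa\,d\nu_\sigma\le h(W+\sigma Z)-h(W).
\]
The right-hand side is at most $\sigma^2\mathcal J/2$, by de Bruijn's identity and because convolution decreases Fisher information \citep{stam}. Divide by $\sigma^2$ and let $\sigma\to0$. As $\kappa\ge0$, monotone convergence gives $\int_0^\infty\kappa(a)a^{-2}da\le\mathcal J/4$. For $a\ge1$ we have $C_W(a)\ge C_W(1)/a$, so
\[
\frac{\mathcal J}4\ge\int_1^\infty\frac{\kappa(a)}{a^2}\,da\ge\frac{C_W(1)}2-\bar h=\frac{\kappa(1)-\bar h}2+\frac p4 .
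\]
This is the claim. For $\mu=\Normal(0,x)$ on $\Reals$ with $x<1$, the two sides are $\frac12(1/x-1+\log x)$ and $\frac12(x-1-\log x)$. Their ratio tends to $1$ as $x\uparrow1$.
\end{proof}

\citet{els} identified Gaussian mixtures as the right comparison class for this deficit, and bounded the Wasserstein distance to that class with a constant depending on the dimension.

\section{Limits on Improvement}

We have bounded the best effective size between $\int C_W\,d\nu_\sigma$ and $C_W(\sigma^2)$. We now examine the two ends of this interval. The lower end is reached only by the examples already found.

\begin{theorem}\label{thm:equality}
Fix $\sigma>0$ and let $W\in\Reals^p$. For the Gaussian perturbation, equality holds in \eqref{eq:main} if and only if $W$ is Gaussian, possibly with singular covariance.
\end{theorem}

The proof is in Appendix~\ref{app:equality}. It uses the full generality of Theorem~\ref{thm:main}: in case of equality, Gaussian noise must minimize $I(W;Y)$ among all perturbations of level $\sigma$.

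The upper end is approached for every shape of compression curve, by the classical example of orthogonal signals.

\begin{proposition}\label{prop:upper}
Let $C(a)=\sum_jd_j/(2\max(a,b_j))$ be a finite sum, with $b_j,d_j>0$. There are finite-valued vectors $W_n$, of growing dimension, such that for every $a>0$
\[
\lim_n\frac{C_{W_n}(a)}n=\lim_n\frac{I(W_n;W_n+\sqrt aZ)}n=C(a).
\]
\end{proposition}

\begin{proof}
Consider first a single term $(b,d)$. Let $N=\lceil e^{nd/2b}\rceil$ and $W_n=\sqrt{nd}\,e_J$, where $e_J$ is a uniformly random basis vector of $\Reals^N$. The choices $U=W_n$ and $U=0$ give $C_{W_n}(a)\le nC(a)+\log2$.

Let $Y=W_n+\sqrt aZ$ and $0<\epsilon<1$. The event $Y_J\ge(1-\epsilon)\sqrt{nd}$ has probability tending to $1$. Under the product of the laws of $J$ and $Y$, its probability is at most $1/N+e^{-(1-\epsilon)^2nd/2a}$. By data processing, $I(W_n;Y)\ge(1-\epsilon)^2nC(a)-o(n)$. Together with \eqref{eq:upper}, this proves both limits. For several terms, concatenate independent blocks: mutual information is additive and $C_W$ is subadditive.
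\end{proof}

By \eqref{eq:slope}, every function $C_W$ is a pointwise limit of such sums. So if the compression curve is that of a Gaussian vector, neither end of the interval can be improved to leading order.

\section{Discussion}

Compressibility and robustness to noise enter a PAC-Bayes bound as separate ingredients, but the first limits the benefit of the second. No prior can bring the expected effective size below a fixed average of the compressed sizes at all precisions. The limit is reached by Gaussian weights, whose description improves gradually with its length. There is no saving over explicit quantization for weights drawn from a list of orthogonal alternatives. Any large improvement of a certificate for a given stochastic network must therefore come with a better way to compress its weights.

Two questions remain open. The codes of Theorem~\ref{thm:code} come from an existence argument, and we do not know when an efficiently computable prior yields an efficient code. Also, for a curve $R$ that belongs to no Gaussian vector, we have not found the exact smallest effective size. By \eqref{eq:slope}, the bounds \eqref{eq:upper} and \eqref{eq:main} determine it within a factor of two.

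\appendix

\section{Proof of Theorem~\ref{thm:main} for General Weights}\label{app:approx}

We use the case $b=0$ of \eqref{eq:kernel}, namely $\int a^{-1}\nu_\sigma(da)=\sigma^{-2}$.

Suppose first that $W$ is bounded. Partition its range into finitely many half-open cubes of diameter at most $\epsilon$, and let $\tilde W$ be the conditional mean of $W$ given its cube. Then $\tilde W$ determines the cube. By Hoeffding's lemma, $W$ is $\epsilon^2$-subgaussian given $\tilde W$. So $Y$ is a perturbation of $\tilde W$ of level $\tau=(\sigma^2+\epsilon^2)^{1/2}$.

If $U$ is generated from $\tilde W$, then $I(W;U)=I(\tilde W;U)$ and $\EE\norm{W-U}^2\le\EE\norm{\tilde W-U}^2+\epsilon^2$, because the cross term vanishes. Thus $C_W(a)\le C_{\tilde W}(a)+\epsilon^2/2a$. The finite case gives
\[
I(W;Y)\ge I(\tilde W;Y)\ge\int C_W\,d\nu_\tau-\frac{\epsilon^2}{2\tau^2}.
\]
Let $\epsilon\to0$ and apply Fatou's lemma.

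In general, let $B$ be the event $\norm W\le t$, and let $(W_t,Y_t)$ have the law of $(W,Y)$ given $B$. The chain rule gives $I(W;Y)\ge\PP(B)I(W_t;Y_t)$. Taking $U=0$ outside $B$ gives
\[
C_W(a)\le H(\mathbf 1_B)+\PP(B)\,C_{W_t}(a)+\frac{\EE[\norm W^2\mathbf 1_{B^c}]}{2a}.
\]
Integrate against $\nu_\sigma$, apply the bounded case to $W_t$, and let $t\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:code}}\label{app:code}

All implied constants in this section are universal. We first replace a measure $Q$ by a code. The argument is the $\epsilon$-net proof of \citet{welzl}, with the perceptron mistake bound in place of the VC dimension.

\begin{lemma}\label{lem:net}
For every probability measure $Q$ on $\Reals^p$ and every $a>0$, there is a code $c$ such that, for all $w$,
\[
C_c(w,a)\le f_{Q,a}(w)+O\big(\log(f_{Q,a}(w)+2)\big).
\]
\end{lemma}

\begin{proof}
Rescale so that $2a=1$. The functions $C_c(\cdot,a)$ and $f_{Q,a}$ are continuous, so it suffices to treat $w\in\mathbb Q^p$. Fix integers $l\ge1$ and $1\le j\le l+1$, and set
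\[
\epsilon=\frac{e^{j-l-2}}{l+1},\qquad T_{l,j}=\big\{w\in\mathbb Q^p:Q\{u:\norm{u-w}^2\le j\}\ge\epsilon\big\},\qquad N=\Big\lceil\frac{A_0(l+1)^3}{\epsilon}\Big\rceil,
\]
where $A_0\ge1$ is a large universal constant. Call $u$ \emph{near} to $w$ if $\norm{u-w}^2\le j$, and \emph{far} if $\norm{u-w}^2>j+1$. We claim that there is a list of $N$ points such that no $w\in T_{l,j}$ is far from all of them.

Draw $2N$ independent points from $Q$. Suppose that the first $N$ are all far from some $w\in T_{l,j}$. Since $N\epsilon\ge8$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, at least $N\epsilon/2$ of the last $N$ are near to this $w$.

Let $\psi$ be a Hilbert space feature map with $\ip{\psi(u)}{\psi(w)}=e^{-\norm{u-w}^2/j}$. Near points give values at least $e^{-1}$, and far points give values below $e^{-1-1/j}$. The gap is at least $1/(5j)$. So on the vectors $(\psi(u),1)$, which have norm $\sqrt2$, a linear functional of norm at most $\sqrt2$ separates near from far points with margin $1/(10j)$. By the perceptron bound \citep{novikoff}, the near and far sample points are strictly separated by a signed sum of at most $t=400j^2$ of the sample vectors.

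There are at most $(4N+1)^t$ such sums, and their collection depends only on the unordered sample. In the situation above, the positive side of one of them contains at least $N\epsilon/2$ sample points, all in the second half. For a fixed sum, this has probability at most $2^{-N\epsilon/2}$ under a uniformly random ordering. Hence the first $N$ points fail with probability at most $2(4N+1)^t2^{-N\epsilon/2}$. Since $\log(1/\epsilon)\le2(l+1)$, this is less than $1$ when $A_0$ is large. The claim follows.

A string of the code $c$ consists of a prefix-free header for $(l,j)$, followed by an index into the corresponding list. Its length is $l-j+O(\log(l+1))$ nats. Given $w\in\mathbb Q^p$, let $l=\max(1,\lceil f_{Q,a}(w)\rceil)$. Then
\[
e^{-l}\le\int e^{-\norm{u-w}^2}Q(du)\le\sum_{j=1}^{l+1}e^{1-j}\,Q\{u:\norm{u-w}^2\le j\}+e^{-l-1}.
\]
If $w$ belonged to none of the sets $T_{l,j}$, the right-hand side would be less than $2e^{-l-1}$, which is impossible. So $w\in T_{l,j}$ for some $j$, and $C_c(w,a)\le(l-j)+(j+1)+O(\log(l+1))$.
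\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Fix an integer $k\ge1$ for which $T_k=\{w:\KL(\rho_w,\pi)\le k\}$ is nonempty. The ball of squared radius $2p\sigma^2$ around $w$ has $\rho_w$-mass at least $1/2$. For $w\in T_k$, data processing shows that its $\pi$-mass is at least $e^{-2k}/4$. Hence $T_k$ is bounded. Choose a finite set $T\subseteq T_k$ such that every point of $T_k$ is within $\sigma/\sqrt{k+1}$ of $T$.

Let $q=1+1/k$. For $i\in\mathbb Z$, let $a_i=\sigma^2q^i$ and $\lambda_i=\nu_\sigma((a_{i-1},a_i])$. Any random $W$ with values in $T$ has $I(W;Y)\le k$, by \eqref{eq:golden}. Since $C_W$ is nonincreasing, Theorem~\ref{thm:main} and \eqref{eq:dual} give
\begin{equation}\label{eq:avg}
\inf_{(Q_i)}\EE\sum_i\lambda_if_{Q_i,a_i}(W)=\sum_i\lambda_iC_W(a_i)\le k .
\end{equation}
We may restrict each $Q_i$ to the convex hull of $T$, since projection onto it does not increase distances to points of $T$. The sums are then finite at every point of $T$, because $\sum_i\lambda_i/a_i\le\sigma^{-2}$.

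Consider the vectors in $\Reals^T$ that dominate $(\sum_i\lambda_if_{Q_i,a_i}(w))_{w\in T}$ for some choice of $(Q_i)$. They form a convex set, because $f_{Q,a}(w)$ is convex in $Q$. If this set missed $(-\infty,k+1)^T$, a separating hyperplane would give a distribution on $T$ that contradicts \eqref{eq:avg}. So there is one choice of $(Q_i)$ with
\[
\sum_i\lambda_if_{Q_i,a_i}(w')<k+1\qquad\text{for all }w'\in T .
\]

Apply Lemma~\ref{lem:net} to each pair $(Q_i,a_i)$. Merge the resulting codes, over all $k$ and $i$, into one code $c$, using headers of length $O(\log(k+1)+\log(|i|+2))$. The integral of $|\log(a/\sigma^2)|$ under $\nu_\sigma$ is a universal constant, so $\sum_i\lambda_i|i|=O(k)$. Jensen's inequality now gives
\[
\sum_i\lambda_iC_c(w',a_i)\le k+O(\log(k+1))\qquad\text{for all }w'\in T .
\]

Finally, let $w\in T_k$, and let $w'$ be a closest point of $T$. For every $u$,
\[
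\norm{w-u}^2\le q\norm{w'-u}^2+(k+1)\norm{w-w'}^2\le q\norm{w'-u}^2+\sigma^2 .
\]
Thus $C_c(w,a)\le q^2C_c(w',a_i)+\sigma^2/2a$ for $a\in(a_{i-1},a_i]$. Integration gives $\int C_c(w,a)\,\nu_\sigma(da)\le k+O(\log(k+1))$. Take $k=\max(1,\lceil\KL(\rho_w,\pi)\rceil)$.
\end{proof}

\section{Proof that Equality Forces Gaussian Weights}\label{app:equality}

Gaussian weights give equality by \eqref{eq:gauss}. Conversely, suppose that equality holds for $W\sim\mu$. Let $\phi$ be the density of $\sigma Z$, and let $g=\mu*\phi$ be the density of $Y$. The function $g$ is positive and real analytic, and $|\log g(y)|=O(1+\norm y^2)$. Implied constants here may depend on everything except $\theta$ and $t$. We show that $\log g$ is quadratic by varying the noise.

For a bounded, compactly supported function $\xi$, write $\hat\xi(\theta)=\int e^{\ip\theta z}\xi(z)\,dz$. Let $b_t$ be the uniform density on the centered ball of radius $t$. By symmetry,
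\[
\hat b_t(\theta)=\sum_{k\ge0}c_kt^{2k}\norm\theta^{2k},\qquad\text{with all }c_k>0 .
\]
Fix a bounded $\xi$ that is supported in the unit ball and orthogonal to all polynomials of degree at most $2$. From $|e^x-1-x-x^2/2|\le|x|^3/6+2(\cosh x-1-x^2/2)$ we get
\[
|\hat\xi(\theta)|=O\Big(\norm\theta^3+\sum_{k\ge2}c_k\norm\theta^{2k}\Big).
\]
On the other hand, for $t\ge2$,
\[
\hat b_t(\theta)-\hat b_1(\theta)\ge\frac12\sum_{k\ge1}c_kt^{2k}\norm\theta^{2k}\ge t^3\max\Big\{\sqrt{c_1c_2}\,\norm\theta^3,\ \frac12\sum_{k\ge2}c_k\norm\theta^{2k}\Big\},
\]
where the first term in the maximum comes from the arithmetic--geometric mean inequality. So there is a constant $L$, independent of $t$, such that
\[
\zeta_t=\xi-Lt^{-3}(b_t-b_1)\qquad\text{satisfies}\qquad\hat\zeta_t\le0\ \text{ on }\Reals^p .
\]
The function $\zeta_t$ is bounded and compactly supported, and its integral and first moments vanish. For fixed $t$ and small $\epsilon>0$, the function $\phi+\epsilon\zeta_t$ is therefore a centered, $\sigma^2$-subgaussian probability density.

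Fix a bounded Borel set $B$. Let $\rho^\epsilon_w$ add noise with density $\phi+\epsilon\zeta_t$ when $w\in B$, and with density $\phi$ otherwise. This is a perturbation of level $\sigma$. By \eqref{eq:golden}, Theorem~\ref{thm:main} and the assumed equality,
\[
\EE\,\KL(\rho^\epsilon_W,g)\ge\int C_W\,d\nu_\sigma=\EE\,\KL(\rho^0_W,g),
\]
and the right-hand side is finite. The right derivative at $\epsilon=0$ is thus nonnegative:
\[
\int_B\int\zeta_t(z)\log\frac{\phi(z)}{g(w+z)}\,dz\,\mu(dw)\ge0 .
\]
The logarithm grows at most quadratically, so the term $Lt^{-3}(b_t-b_1)$ contributes $O(1/t)$. Let $t\to\infty$, use that $\log\phi$ is quadratic, and repeat the argument with $-\xi$. This gives
\[
\int_B\int\xi(z)\log g(w+z)\,dz\,\mu(dw)=0 .
\]
Now let $B$ be a ball shrinking to a point $w_0$ in the support of $\mu$. By continuity, $\int\xi(z)\log g(w_0+z)\,dz=0$ for every admissible $\xi$. Hence $\log g$ agrees with a polynomial of degree at most $2$ on the unit ball around $w_0$, and by analyticity on all of $\Reals^p$. So $Y$ is Gaussian. Dividing its characteristic function by that of $\sigma Z$ shows that $W$ is Gaussian. \qed

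\end{document}
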